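\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\aav}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dv}{\operatorname{div}}

\title{Cheap optimal control of the full Euler alignment system: existence, turnpike property and derivation from a saturated Fokker--Planck model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herty and Zhou obtained, by a formal Maxwellian closure, an optimal control problem for the full compressible Euler equations with alignment. They proved a turnpike estimate under the hypothesis that a regular optimal solution exists. We study this problem on the torus in dimension $D\ge2$, for smooth data of any size with positive density and temperature. Let $\lambda$ be the weight of the control, $\Psi$ the smooth alignment kernel and $T_*$ the lifespan of the free Euler flow. If $\sqrt\lambda\le\tau<T_*$ and $\sqrt\lambda\,\Psi$ is small, then for every time horizon there is a unique minimizer among entropy solutions. It is regular and satisfies a pointwise exponential turnpike estimate. We then consider the kinetic control problem with conservative Fokker--Planck collisions whose diffusion saturates at high phase space density. Under a smallness condition that also depends on the saturation level, its value converges to the hydrodynamic value at first order in the Knudsen number, and its almost optimal states and controls converge as well. For $\Psi=0$, a regular minimizer on $[0,T]$ exists exactly when $\sqrt\lambda\tanh(T/\sqrt\lambda)<T_*$.
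\end{abstract}

\noindent\textbf{Keywords:} {\small Optimal control, compressible Euler equations, alignment, hydrodynamic limit, relative entropy, exponential turnpike property}

\smallskip
\noindent\textbf{AMS subject classification:} {\small 49J20, 49K20, 35Q31, 35Q84, 93C20}

\section{Introduction}

This paper concerns the last step in the hierarchy that leads from controlled particles to controlled fluids. A large ensemble of controlled agents is described by a kinetic equation. Closing its moment system with a Maxwellian gives the compressible Euler equations, with one control acting on the momentum and one on the energy. We ask whether the resulting optimal control problem has a solution, and whether it is the limit of a kinetic optimal control problem.

For the uncontrolled Cucker--Smale model \cite{CS}, the hierarchy was set up in \cite{HT}. With control, the passage from particles to the mean field is a theorem \cite{FS,FLOS}. The turnpike property, which says that optimal trajectories stay near an optimal steady state, is known for nonlinear problems in finite dimensions \cite{TZ} and at the mean field level \cite{BCST}. Less is known about the passage to fluids. Existing work treats, for example, the linear Goldstein--Taylor model \cite{AHJP}, stiff controlled differential equations \cite{HK}, and large deviation functionals of interacting diffusions \cite{BBCCM}.

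Our starting point is the paper of Herty and Zhou \cite{HZ}. From the mean field problem
\begin{equation}\label{intro-mf}
\min_f\int_0^T\!\!\iint\big(|v-\bar v|^2+\lambda|f|^2\big)\mu\,dv\,dx\,dt,\qquad
\partial_t\mu+v\cdot\nabla_x\mu+\dv_v\big((A[\mu]+f)\mu\big)=0,
\end{equation}
where $A[\mu]$ is the alignment force with kernel $\Psi$, they formally derive the Euler equations with a momentum control $F_1$ and an energy control $F_2$. They propose the control cost
\begin{equation}\label{G}
G=\rho|F_1|^2+\frac{\rho}{2e}|F_2-u\cdot F_1|^2,
\end{equation}
where $\rho,u,e$ are the density, velocity and internal energy, and they point out that the formal argument does not determine the hydrodynamic problem uniquely. They then prove an exponential turnpike estimate, assuming that a regular optimal solution exists.

We address both open points on the torus, for $D\ge2$ and smooth data with positive density and temperature. Let $T_*$ be the lifespan of the Euler flow without alignment and control. Suppose that $\sqrt\lambda\le\tau<T_*$ and that $\sqrt\lambda\,\Psi$ is small in $C^{D+5}$. For given data and kernel, this holds for all small $\lambda$, independently of $T$. Theorem \ref{main} gives the following.
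\begin{itemize}
\item The hydrodynamic problem has a unique minimizer among entropy solutions, which may contain shocks and vacuum. The minimizer is regular and has a pointwise turnpike property.
\item Add to \eqref{intro-mf} a conservative Fokker--Planck operator with Knudsen number $\varepsilon$, whose diffusion saturates at a level $K$ above the optimal Maxwellian. If $\sqrt\lambda\,\Psi$ is small also in terms of $K$, the optimal value converges to the hydrodynamic one at rate $\varepsilon$, and almost optimal states and controls converge. The kinetic controls are only required to have finite cost. In this regime the limit therefore selects the cost \eqref{G}.
\item For $\Psi=0$ and any $\lambda$, a regular minimizer exists if and only if $\sqrt\lambda\tanh(T/\sqrt\lambda)<T_*$. So the existence hypothesis can fail.
\end{itemize}
Collisions cannot be omitted from the second statement, see Remark \ref{rem-coll}.

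Our main tool is the relative entropy method \cite{Daf}. Without control, it yields isentropic, isothermal and barotropic limits \cite{BV,KMT,CK}; the last of these works uses a nonlinear velocity diffusion. For the full Euler system the heat flux, which is cubic in $v$, is the classical obstruction. In \cite{Al} it is handled by assuming uniform bounds on sixth moments, velocity and temperature. Such bounds are not available in an optimization problem, since a control of finite cost can cool the gas to zero temperature or accelerate a small mass to any speed. Moreover, stability alone does not prove optimality, and the heat flux appears a second time in the expansion of the cost.

We proceed in three steps. First we solve the forward--backward optimality system, uniformly in $T$. Next we bound a truncated relative entropy by the $L^2$ distance between the controls. Here we borrow the temperature weight from \cite{FN} and the use of truncated entropies from \cite{CF,BF}. Finally, we test the local balance of this relative entropy with the adjoint variable of the energy equation. This eliminates the heat flux from the expansion of the cost, and gives global optimality at the hydrodynamic and kinetic levels at once.

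Section \ref{S2} formulates the two control problems. Section \ref{S3} constructs the feedback control and proves the stability estimate. Section \ref{S4} states and proves the main theorem, and Section \ref{S5} lists what remains open. The optimality system is solved in Appendix \ref{App}.

\section{The control problems}\label{S2}

Throughout, $D\ge2$, $\TT=(\mathbb R/2\pi\mathbb Z)^D$ and $k=D+5$. We write $\|\cdot\|_s$ for the norm of $H^s(\TT)$, $\av{\cdot}$ for the integral in $v\in\mathbb R^D$, and $\aav{\cdot}$ for the integral in $(x,v)$. The traceless part of a matrix $B$ is $B^\circ$, and $\cN$ is the span of $1,v_1,\dots,v_D,|v|^2$.

The kernel $\Psi(x,y)$ is smooth and symmetric. We set $(\Psi*\rho)(x)=\int\Psi(x,y)\rho(y)\,dy$ and
\[
A[\mu]=\Psi*\av{v\mu}-v\,\Psi*\av\mu,\qquad \eta=\sqrt\lambda\,\|\Psi\|_{C^k}.
\]
The target velocity $\bar v$ is constant. The data $(\rho_0,u_0,\theta_0)$ are smooth, with $\rho_0>0$, $\theta_0>0$ and $\int\rho_0=1$. Both problems have the cost
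\begin{equation}\label{cost}
J(\mu,f)=\int_0^T\aav{(|v-\bar v|^2+\lambda|f|^2)\mu}\,dt.
\end{equation}

We use the classical theory of symmetrizable hyperbolic systems in $H^s$, $s>D/2+1$ \cite[Chapter 2]{Maj}. Linear systems with $H^s$ coefficients are well posed. Quasilinear systems have local solutions, which continue as long as their $C^1$ norm is bounded. An $H^s$ solution on a compact time interval persists under small $H^s$ perturbations of the source, with a Lipschitz estimate in $H^{s-1}$. Our nonlocal terms are smoothing and do not affect these facts.

\subsection{Optimal control problem for the full Euler equations}

With $e=D\theta/2$ and $E=e+|u|^2/2$, the state equations are
\begin{equation}\label{euler}
\begin{aligned}
\partial_t\rho+\dv(\rho u)&=0,\\
\partial_t(\rho u)+\dv(\rho u\otimes u)+\nabla(\rho\theta)&=\rho\big(\Psi*(\rho u)-u\,\Psi*\rho\big)+\rho F_1,\\
\partial_t(\rho E)+\dv\big((\rho E+\rho\theta)u\big)&=\rho\big(u\cdot\Psi*(\rho u)-2E\,\Psi*\rho\big)+\rho F_2 .
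\end{aligned}
\end{equation}
The \emph{free Euler flow} is the smooth solution with zero right-hand sides, and $T_*\in(0,\infty]$ is its lifespan. We identify a controlled flow with the pair
\begin{equation}\label{ident}
\mu=\frac{\rho}{(2\pi\theta)^{D/2}}\,e^{-|v-u|^2/(2\theta)},\qquad
f=F_1+\frac{F_2-u\cdot F_1}{2e}\,(v-u).
\end{equation}
Then $\av{f\mu}=\rho F_1$, $\av{v\cdot f\mu}=\rho F_2$ and $\av{|f|^2\mu}=G$. Hence \eqref{cost} is the functional $\iint(\rho|u-\bar v|^2+2\rho e+\lambda G)\,dx\,dt$ of \cite{HZ}.

\begin{remark}
The alignment term in the energy equation is the moment $\av{v\cdot A[\mu]\mu}$. In \cite{HZ} it is written with $E(x)+E(y)$ in place of $2E(x)$, which has the same integral over $x$. The other difference from \cite{HZ} is that we work on $\TT$ instead of $\mathbb R^D$.
\end{remark}

A solution of \eqref{euler} with the given data is a \emph{regular flow} if $\log\rho,u,\log\theta,F_1,F_2$ belong to $C([0,T];H^{k-1})$. An \emph{entropy solution} is a distributional solution with $\rho\ge0$, $\theta>0$, $\rho(1+|u|^3+\theta^{3/2})\in L^1$ and finite cost, for which $S=\log(\theta^{D/2}/\rho)$ satisfies
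\begin{equation}\label{entZ}
\partial_t(\rho Z(S))+\dv(\rho Z(S)u)\ge\rho Z'(S)\Big(\frac{F_2-u\cdot F_1}{\theta}-D\,\Psi*\rho\Big)
\end{equation}
for every nondecreasing $Z\in C^1$ with $Z'$ compactly supported. This is the renormalized entropy inequality of \cite{CF,BF}. It holds for regular flows and across physical shocks. All weak formulations are understood on $[0,T)$ and include the initial data. We denote by $\cV_H$ the infimum of $J$ over entropy solutions.

\subsection{Optimal control problem for the kinetic equation}

Given a level $K>0$ and a density $\mu\ge0$, with $\rho=\av\mu$ and $\rho u=\av{v\mu}$, define
\[
\mu_K=\min(\mu,K),\qquad n=\av{\mu_K},\qquad \vartheta=\frac{\av{|v-u|^2\mu}}{Dn},\qquad
j=\nabla_v\mu_K+\frac{v-u}{\vartheta}\,\mu .
\]
We set $j=0$ where $\rho=0$. For a positive $C^1$ function $K=K(t)$, the kinetic equation is
\begin{equation}\label{kin}
\partial_t\mu+v\cdot\nabla_x\mu+\dv_v\big((A[\mu]+f)\mu\big)=\frac1\varepsilon\dv_vj,
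\end{equation}
and $\mu(0)$ is the Maxwellian of $(\rho_0,u_0,\theta_0)$. Since $\av j=0$ and $\av{v\cdot j}=0$, the collisions conserve mass, momentum and energy. If $\mu(t,x,\cdot)\le K$, then $\vartheta$ is the temperature, and $\dv_vj$ is the usual conservative Fokker--Planck operator \cite{Dou} with unit noise intensity.

The entropy of \eqref{kin} is the convex function
\[
\beta(\mu)=\mu_K\log(\mu_K/K)-\mu_K .
\]
It satisfies $\beta'=\log(\mu_K/K)$ and $\mu\beta'-\beta=-K\partial_K\beta=\mu_K$. A pair $(\mu,f)$ is \emph{admissible} if $(1+|v|^3+|f|^2)\mu$ and $|j|^2/\mu$ are integrable, \eqref{kin} holds in distributions, and
\begin{equation}\label{entK}
\partial_t\av\beta+\dv_x\av{v\beta}+\av{\mu_K(\partial_t+v\cdot\nabla_x)\log K}
\le\av{(A[\mu]+f)\cdot\nabla_v\mu_K}-\frac1\varepsilon\av{|j|^2/\mu}.
\end{equation}
For smooth solutions with enough decay, multiplying \eqref{kin} by $\beta'(\mu)$ gives \eqref{entK} with equality. The integrability requirements are qualitative, and no bound uniform in $\varepsilon$ is imposed. We denote by $\cV_\varepsilon$ the infimum of $J$ over admissible pairs.

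All terms in \eqref{entK} are integrable, because
\begin{equation}\label{elem}
n/\vartheta\le C(1+\rho),\qquad \av{\beta^2/\mu}\le C\big(1+\av{(1+|v|^2)\mu}\big),
\end{equation}
where $C$ depends on $D$ and an upper bound for $K$. Indeed, the set $|v-u|^2>2D\vartheta$ contributes at most $n/2$ to $n$, so $n\le CK\vartheta^{D/2}$. Together with $n\le\rho$ and $D\ge2$, this gives the first bound. For the second, $\beta^2/\mu\le(1+|v|)^2\mu$ if $\mu\ge Ke^{-|v|}$, and $\beta^2/\mu\le CKe^{-|v|/2}$ otherwise.

The next lemma allows us to treat the two problems together.

\begin{lemma}\label{lem-ent}
For an entropy solution of \eqref{euler}, the pair \eqref{ident} satisfies \eqref{entK} without its last term, for every positive $C^1$ function $K(t,x)$.
\end{lemma}

\begin{proof}
Let $K$ be constant. Substituting $v=u+\sqrt\theta z$ shows that $\av\beta=-\rho Z(S)$ for a $C^1$ function $Z$ with $Z(-\infty)=0$ and $Z'(S)=n/\rho$. Also $\av{v\beta}=u\av\beta$. The term $\av{(A[\mu]+f)\cdot\nabla_v\mu_K}=-n\dv_v(A[\mu]+f)$ is minus the right-hand side of \eqref{entZ}. It is integrable, since $n\vartheta=\rho\theta$ gives $n|F_2-u\cdot F_1|/\theta\le(DGn/\vartheta)^{1/2}$. The claim follows from \eqref{entZ} by cutting off $Z'$ and using dominated convergence.

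For variable $K$, test the inequality for the constant level $K_0$ with $\varphi(t,x)\chi(K_0-K(t,x))$, where $\varphi,\chi\ge0$. Integrate over $K_0$, integrate by parts in $K_0$ using $K_0\partial_{K_0}\beta=-\mu_{K_0}$, and let $\chi$ tend to a Dirac mass.
\end{proof}

\section{Feedback control and relative entropy}\label{S3}

We first remove the leading linear feedback by a change of variables. We then expand the cost around a regular flow, choose the flow for which the linear term vanishes, and estimate the distance from this flow to any other.

\subsection{Rescaled variables}\label{S31}

Let $\ell=\sqrt\lambda$, $T'=T/\ell$, and
\[
\sigma(t')=\frac{\cosh(T'-t')}{\cosh T'},\qquad p(t')=\tanh(T'-t'),\qquad \omega=\sigma^2,\qquad a=\ell\sigma .
\]
We change variables by
\begin{gather*}
t=\ell t',\qquad x=x'+t\bar v,\qquad v=\bar v+\sigma v',\qquad \ell f=\sigma(g-pv'),\\
\mu'=\sigma^D\mu,\qquad K'=\sigma^DK,\qquad \Psi'=\ell\,\Psi(x'+t\bar v,y'+t\bar v),\qquad \varepsilon'=\varepsilon/\ell .
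\end{gather*}
Velocity rescalings of this kind are used for uncontrolled flocking in \cite{RT}. We drop the primes in this section and in the appendix. Then $\|\Psi(t)\|_{C^k}=\eta$ and
\[
e^{-2t}\le\omega\le4e^{-2t},\qquad \dot\omega=-2p\omega,\qquad \int_0^Ta\,dt=\ell\tanh T .
\]
With $\cT=\partial_t+a\,v\cdot\nabla_x$, equation \eqref{kin} becomes $\cT\mu+\dv_v((A[\mu]+g)\mu)=(\varepsilon\omega)^{-1}\dv_vj$.

A \emph{competitor} $(\mu,g)$ is either an admissible kinetic pair or an entropy solution. In both cases
\begin{align}
\av{\psi\,\cT\mu}&=\av{\nabla_v\psi\cdot(A[\mu]+g)\mu}\qquad(\psi\in\cN),\label{mom}\\
\av{\cT\beta}&=-\av{\mu_K\cT\log K}+\av{(A[\mu]+g)\cdot\nabla_v\mu_K}-\mathsf m,\label{ent}
\end{align}
where $\mathsf m$ is a nonnegative measure. In the kinetic case $\mathsf m\ge I/(\varepsilon\omega)$, where $I=\av{|j|^2/\mu}$. In the hydrodynamic case we set $I=0$ and $\varepsilon=0$.

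Let $\cD(\mu)$ be the integral of $\Psi(x,y)|v-v_*|^2\mu(x,v)\mu(y,v_*)$ over all four variables. By \eqref{mom}, $\frac d{dt}\aav{|v|^2\mu}=2\aav{v\cdot g\mu}-\cD(\mu)$. Since $\frac d{dt}(\omega p)=-(1+p^2)\omega$, an integration by parts in time gives
\begin{equation}\label{reduced}
\frac J\ell=\tanh(T)\,\aav{|v|^2\mu(0)}+\cJ,\qquad
\cJ(\mu,g)=\big[\aav{|g|^2\mu}-p\,\cD(\mu)\big].
\end{equation}
Here and below, square brackets denote the weighted integral $[F]=\int_0^T\omega F\,dt$. It remains to minimize $\cJ$.

\subsection{The optimality system}

Let $(M,g^*)$ be a regular flow with density $R$, velocity $U$ and temperature $\Theta$. We write
\[
\xi=v-U,\qquad z=\frac{\xi}{\sqrt\Theta},\qquad m=\frac{R}{(2\pi\Theta)^{D/2}},\qquad w=A[M]+g^*,\qquad D_t=\partial_t+aU\cdot\nabla_x .
\]
Let $\mathbf P$ be the orthogonal projection onto $\cN$ in $L^2(M\,dv)$. For $\phi=b_0+b\cdot v+c|v|^2/2$, with coefficients depending on $(t,x)$, the Gaussian moments give
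\begin{equation}\label{proj}
(1-\mathbf P)(v\cdot\nabla_x\phi)=(\xi\otimes\xi)^\circ:(\nabla b+U\otimes\nabla c)+\tfrac12\big(|\xi|^2-(D+2)\Theta\big)\xi\cdot\nabla c .
\end{equation}
By \eqref{mom}, $(\cT M+\dv_v(wM))/M$ is orthogonal to $\cN$. Applying \eqref{proj} to $\log M$, we find
\begin{equation}\label{Meq}
\cT M+\dv_v(wM)=a(\cR_2+\cR_3)M,
\end{equation}
where $\cR_2=(z\otimes z)^\circ:\nabla U$ and $\cR_3=(|z|^2-D-2)\,z\cdot\nabla\sqrt\Theta$.

The \emph{adjoint state} of the flow is the solution $\phi=b_0+b\cdot v+c|v|^2/2$ of
\begin{equation}\label{adj}
\partial_t\phi-2p\phi+a\mathbf P(v\cdot\nabla_x\phi)+w\cdot\nabla_v\phi+\tfrac12|g^*|^2+\mathcal B=0,\qquad\phi(T)=0,
\end{equation}
where
\[
\mathcal B(x,v)=\iint\Psi(x,y)\Big((v-v_*)\cdot\nabla_v\phi(y,v_*)-p|v-v_*|^2\Big)M(y,v_*)\,dv_*\,dy .
\]
Every term in \eqref{adj} belongs to $\cN$. Thus \eqref{adj} is a linear hyperbolic system for $(b_0,b,c)$, symmetrized by the Gram matrix of $1,v,|v|^2/2$ in $L^2(M\,dv)$. Sobolev norms of $\phi$ refer to these coefficients.

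For a competitor $(\mu,g)$ we define
\[
N=\aav{|g-g^*|^2\mu},\qquad \Sigma=\av{(\xi\otimes\xi)^\circ\mu},\qquad q=\tfrac12\av{(|\xi|^2-(D+2)\Theta)\xi\mu}.
\]

\begin{lemma}[Expansion of the cost]\label{lem-exp}
For every competitor,
\begin{equation}\label{exp}
\begin{aligned}
\cJ(\mu,g)-\cJ(M,g^*)={}&[N]+2\big[\aav{(g-g^*)\cdot(g^*+\nabla_v\phi)\mu}\big]+[\cQ]\\
&+2\Big[a\int\big(\Sigma:(\nabla b+U\otimes\nabla c)+q\cdot\nabla c\big)\,dx\Big],
\end{aligned}
\end{equation}
where $\cQ=2\aav{\nabla_v\phi\cdot A[\mu-M]\,(\mu-M)}-p\,\cD(\mu-M)$.
\end{lemma}

\begin{proof}
Subtracting \eqref{mom} for $M$ from \eqref{mom} for $\mu$ gives
\[
\frac d{dt}\aav{\phi(\mu-M)}=\aav{(\cT\phi+w\cdot\nabla_v\phi)(\mu-M)}+\aav{\nabla_v\phi\cdot(g-g^*+A[\mu-M])\mu}.
\]
The function $2\omega\aav{\phi(\mu-M)}$ vanishes at $t=0$ and $t=T$. Add the integral of its derivative to the difference of the costs, and expand $|g|^2$ around $g^*$ and $\cD$ around $M$. By the symmetry of $\Psi$, the nonlocal terms that are linear in $\mu-M$ add up to $2\aav{\mathcal B(\mu-M)}$. By \eqref{adj}, what remains besides the first line of \eqref{exp} is $2\big[a\aav{(\mu-M)(1-\mathbf P)(v\cdot\nabla_x\phi)}\big]$. Now use \eqref{proj}.
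\end{proof}

The linear term in \eqref{exp} vanishes when $g^*=-\nabla_v\phi$. The following lemma, proved in Appendix \ref{App}, provides such a flow.

\begin{lemma}[Optimality system]\label{lem-opt}
Let $\tau<T_*$ and let $\gamma>0$ be sufficiently small. There are $\eta_0,C>0$ such that, for $\ell\le\tau$, $\eta\le\eta_0$ and every $T$, some regular flow satisfies $g^*=-\nabla_v\phi$ and, with $W=(\log R,U,\log\Theta)$,
\begin{equation}\label{bounds}
\begin{gathered}
\|W\|_k\le Ce^{2\gamma t},\qquad\|\log R\|_\infty\le C,\qquad\|\log\Theta\|_\infty\le C+\gamma t,\\
\|\phi\|_k\le C\eta e^{\gamma t},\qquad\|c\|_\infty+\|\partial_tc\|_\infty\le C\eta .
\end{gathered}
\end{equation}
\end{lemma}

From now on $(M,g^*)$ is this flow. In factors $e^{C\gamma t}$, the constant in the exponent depends only on $D$. We take $\gamma$ so small that all these factors are at most $e^{t/4}$. Since $\dv_vw=-D(\Psi*R+c)$, the Euler equations give
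\begin{equation}\label{peak}
D_t\log m=-\dv_vw,\qquad|\dv_vw|\le C\eta,\qquad|D_t\log\Theta|\le C\eta+Ce^{-t/2}.
\end{equation}

\subsection{Relative entropy estimate}

For hydrodynamic competitors we choose $K=2m$, as Lemma \ref{lem-ent} permits, and put $\Lambda=2$. For kinetic competitors we assume that
\begin{equation}\label{Kscaled}
K=K(t)\ \text{is nonincreasing},\qquad 2m\le K\le\Lambda m,\qquad\varepsilon\le1 .
\end{equation}
Constants may now depend on $\Lambda$, but not on $T$, $\ell$, $\varepsilon$ or the competitor. Define
\[
\mathfrak h=\beta(\mu)-\mu\log\frac MK+M=\int_M^\mu\log\frac{\min(y,K)}{M}\,dy\ge0,\qquad h=\Theta\av{\mathfrak h},\qquad H=\int h\,dx,
\]
and
\begin{gather*}
\delta=g-g^*+A[\mu-M],\qquad Y=\Theta\nabla_v\mu_K+\xi\mu,\qquad i=\Theta^2I,\\
r=\Theta\Big\langle\xi\Big(\beta-\mu\log\frac mK+\frac{D+2}2\mu\Big)\Big\rangle .
\end{gather*}
Note that $\Theta\av{\xi\mathfrak h}=q+r$, and that $r$ contains no cubic moment.

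\begin{lemma}\label{lem-pt}
For almost every $(t,x)$,
\begin{gather}
\Theta\av{(1+|z|^2)(\mu-K)_+}+\rho|u-U|^2\le Ch,\label{p1}\\
\Theta\av{(1+|z|^2)|\mu-M|}\le C\big(h+\sqrt{R\Theta h}\big),\label{p2}\\
|\Sigma|+|r|/\sqrt\Theta\le C\big(h+\sqrt{R\Theta i}\big),\label{p3}\\
|\av{\delta\cdot Y}|\le C\av{|\delta|^2\mu}^{1/2}(h+i)^{1/2}.\label{p4}
\end{gather}
\end{lemma}

\begin{proof}
Pass to the variable $z$ and divide $\mu$, $M$, $K$ by $R\Theta^{-D/2}$. This divides $h$, $i$, $\Sigma$, $r/\sqrt\Theta$ by $R\Theta$ and preserves all four inequalities. So we may assume $R=\Theta=1$ and $U=0$.

On $\{\mu>K\}$ we have $\mathfrak h\ge(\mu-K)(\log2+|v|^2/2)$, which bounds the first term of \eqref{p1}. Everywhere, $\mathfrak h\ge\mu_K\log(\mu_K/M)-\mu_K+M$. Young's inequality then gives
\[
y|\mu_K-M|\le\mathfrak h+M(e^y-1-y)\qquad(y\ge0).
\]
The choice $y=\min(1,\sqrt h)(1+|v|^2)/4$ proves \eqref{p2}.

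We next record some identities. Since $(\beta/\mu)\nabla_v\mu_K$ is a gradient, integration by parts gives
\begin{align}
\Sigma&=\rho(u\otimes u)^\circ+\vartheta\av{(v-u)\otimes j},\label{idS}\\
r&=u\big(h-\tfrac12\av{(|v|^2-D-2)(\mu-M)}\big)+\vartheta\av{j\beta/\mu},\label{idr}\\
Y&=j+\mu Y_0,\qquad \av{|Y_0|^2\mu}=\rho|u|^2+Dn\vartheta(1-1/\vartheta)^2,\label{idY}
\end{align}
where $Y_0=u+(1-1/\vartheta)(v-u)$. In the kinetic case the three integrals $\av{(v-u)\otimes j}$, $\av{j\beta/\mu}$ and $\av{\delta\cdot j}$ are estimated by $|\av{\chi j}|\le\av{|\chi|^2\mu}^{1/2}\sqrt i$. In the hydrodynamic case they vanish. Indeed, $j$ is then a radial field about $u$ with $\av{(v-u)\cdot j}=0$, the function $\beta/\mu$ is radial, and $\delta$ is affine in $v$.

Fix a small $h_0>0$. If $h\le h_0$, the bounds already proved give $|\rho-1|+|u|+|n-1|+|\vartheta-1|\le C\sqrt h$. The remaining claims follow from \eqref{idS}--\eqref{idY} and \eqref{elem}.

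If $h>h_0$, then $1+\av{(1+|v|^2)\mu}\le Ch$ by \eqref{p2}. This bounds $\rho|u|^2$ and $\Sigma$. It bounds $r$ as well, because $|\av{v\beta}|\le\av{|v|^2\mu}^{1/2}\av{\beta^2/\mu}^{1/2}\le Ch$ by \eqref{elem}. Finally, $\av{|Y_0|^2\mu}\le\av{|v|^2\mu}+Dn/\vartheta\le Ch$, again by \eqref{elem}.
\end{proof}

\begin{lemma}[Local balance]\label{lem-bal}
There are a nonnegative measure $\mathsf n$ and an integrable function $\Xi$ such that
\begin{gather}
\partial_th+a\dv(Uh+q+r)=\Xi-\mathsf n,\qquad h(0)=0,\qquad i\le C\varepsilon\,\mathsf n,\label{bal}\\
|\Xi|\le\big(\tfrac12+C\eta+Ce^{-t/2}\big)h+C\av{|\delta|^2\mu}+C\varepsilon R+\tfrac12\mathsf n .\label{Xi}
\end{gather}
\end{lemma}

\begin{proof}
The function $\log(M/K)$ takes values in $\cN$ and has $C^1$ coefficients. Use it in \eqref{mom} and subtract the result from \eqref{ent}. With \eqref{Meq} and $A[\mu]+g=w+\delta$, we get
\[
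\av{\cT\mathfrak h}=\av{(\mu-K)_+(\dv_vw+\cT\log K)}-a\av{(\cR_2+\cR_3)\mu}+\Theta^{-1}\av{\delta\cdot Y}-\mathsf m .
\]
Multiply by $\Theta$, and use $\Theta\av{(\cR_2+\cR_3)\mu}=\Sigma:\nabla U+q\cdot\nabla\log\Theta$ and $\Theta\av{\xi\mathfrak h}=q+r$. The two terms $a\,q\cdot\nabla\log\Theta$ cancel, and
\begin{align*}
\partial_th+a\dv(Uh+q+r)={}&hD_t\log\Theta+a\,r\cdot\nabla\log\Theta-a\,\Sigma:\nabla U+\av{\delta\cdot Y}\\
&+\Theta\av{(\mu-K)_+(\dv_vw+\cT\log K)}-\Theta\mathsf m .
\end{align*}
If $K=2m$, then $\dv_vw+\cT\log K=a\,\xi\cdot\nabla\log m$ by \eqref{peak}, and we put $\mathsf n=\Theta\mathsf m$. If $K=K(t)$, we put $\mathsf n=\Theta\mathsf m-\Theta\av{(\mu-K)_+}\dot K/K\ge\Theta\mathsf m$. In both cases $i\le\varepsilon\omega\Theta\,\mathsf n\le C\varepsilon\,\mathsf n$. By \eqref{bounds}, \eqref{peak} and Lemma \ref{lem-pt}, the sum $\Xi$ of the other terms satisfies
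\[
|\Xi|\le C(\eta+e^{-t/2})h+C\sqrt{Ri}+C\av{|\delta|^2\mu}^{1/2}(h+i)^{1/2}.
\]
Young's inequality gives \eqref{Xi}.
\end{proof}

\begin{lemma}[Stability]\label{lem-stab}
Let $X=\aav{|\delta|^2\mu}$. If $\eta$ is small, depending on $\Lambda$, then
\[
[H]+[X]+\Big[\int\mathsf n\Big]\le C([N]+\varepsilon),\qquad[\,|\cQ|\,]\le C\eta([N]+\varepsilon).
\]
\end{lemma}

\begin{proof}
Integrating \eqref{bal} in $x$ gives, in distributions,
\begin{equation}\label{gron}
\dot H+\tfrac12\int\mathsf n\le(1+Ce^{-t/2})H+C(X+\varepsilon).
\end{equation}
Multiply by $\exp(-2t-C\int_0^te^{-s/2}ds)$, which is comparable to $\omega$, and integrate. We obtain
\begin{equation}\label{HX}
[H]+\Big[\int\mathsf n\Big]\le C([X]+\varepsilon).
\end{equation}

It remains to estimate the nonlocal terms, without a growing factor in front of $H$. Let $d(t)$ be the $1$-Wasserstein distance between $\rho$ and $R$. It is bounded by the diameter of $\TT$. We have
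\[
\partial_t(\rho-R)+a\dv(U(\rho-R))=-a\dv(\rho(u-U)).
\]
Test this with a Lipschitz function transported by $aU$. Since $\int_0^Ta\|\nabla U\|_\infty dt\le C$, and $\int\rho|u-U|\le C\sqrt H$ by \eqref{p1}, we get $d(t)\le C\int_0^ta\sqrt H\le C\sqrt t\,[H]^{1/2}$. Hence
\begin{equation}\label{dH}
[e^{C\gamma t}d^2]\le C[H].
\end{equation}

From \eqref{p2} and $\aav{|\mu-M|}\le2$ we deduce $\aav{|\mu-M|}\le Ce^{C\gamma t}\sqrt H$. Writing $|v|^2\le2|\xi|^2+2|U|^2$, we obtain
\[
\aav{|v|^2|\mu-M|}\le C\big(H+e^{C\gamma t}\sqrt H\big).
\]
For $\chi\in C^1(\TT)$ we also have
\[
\Big|\int\chi(\rho-R)\Big|\le C\|\chi\|_{C^1}d,\qquad
\Big|\int\chi(\rho u-RU)\Big|\le C\|\chi\|_\infty\sqrt H+Ce^{C\gamma t}\|\chi\|_{C^1}d .
\]
In particular $A[\mu-M]=B_0-B_1v$, with $\|B_0\|_{C^1}\le C\eta(\sqrt H+e^{C\gamma t}d)$ and $\|B_1\|_{C^1}\le C\eta d$. Moreover,
\[
\cQ=2\int\Big(b\cdot B_0(\rho-R)+\big((c+p)B_0-B_1b\big)\cdot(\rho u-RU)-(c+p)B_1\av{|v|^2(\mu-M)}\Big)dx .
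\]
Since $c$, $p$ and $d$ are bounded, these estimates give
\[
|\cQ|+\aav{|A[\mu-M]|^2\mu}\le C\eta\big(H+e^{C\gamma t}d^2\big).
\]
By \eqref{dH}, $[\,|\cQ|\,]\le C\eta[H]$ and $[X]\le2[N]+C\eta[H]$. Insert the last bound in \eqref{HX} and absorb $C\eta[H]$.
\end{proof}

\section{Existence, turnpike property and kinetic limit}\label{S4}

The main theorem is stated in the original variables.

\begin{theorem}\label{main}
Let $D\ge2$, and let the data and the kernel be as in Section \ref{S2}. Fix $0<\tau<T_*$ and $0<\alpha<2$. There are $\eta_0,C>0$, depending only on $D$, $\bar v$, the initial data, $\tau$ and $\alpha$, such that (1)--(3) hold for every $T>0$ whenever
\[
\sqrt\lambda\le\tau,\qquad\eta=\sqrt\lambda\,\|\Psi\|_{C^k}\le\eta_0 .
\]
\begin{itemize}
\item[(1)] Existence and uniqueness: the cost has exactly one minimizer $(M^*,f^*)$ among the entropy solutions of \eqref{euler}. It is a regular flow, which we denote by $(\rho^*,u^*,\theta^*,F_1^*,F_2^*)$.

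\item[(2)] Turnpike property: for all $(t,x)\in[0,T]\times\TT$,
\begin{gather*}
|u^*-\bar v|^2+2e^*+\lambda G^*/\rho^*\le Ce^{-\alpha t/\sqrt\lambda},\\
|\rho^*(t,x+t\bar v)-\rho^*(T,x+T\bar v)|^2\le Ce^{-\alpha t/\sqrt\lambda}.
\end{gather*}

\item[(3)] Kinetic limit: for each $\Lambda\ge2$ there is $\eta_1>0$, depending only on $\Lambda$ and on the same quantities as $\eta_0$, with the following property. Suppose that $\eta\le\eta_1$ and that, with $m^*=\max_vM^*$,
\begin{equation}\label{Khyp}
2m^*\le K\le\Lambda m^*,\qquad K(t)\cosh^D\!\Big(\frac{T-t}{\sqrt\lambda}\Big)\ \text{is nonincreasing}.
\end{equation}
Then, for all small $\varepsilon$,
\[
|\cV_\varepsilon-\cV_H|\le C'\varepsilon .
\]
Every admissible pair with $\Delta:=J(\mu,f)-\cV_\varepsilon+\varepsilon\le1$ satisfies
\[
\operatorname*{ess\,sup}_{0<t<T}\,\aav{(1+|v|^2)|\mu-M^*|}^2+\int_0^T\aav{|f-f^*|^2\mu}\,dt\le C'\Delta .
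\]
Every admissible pair with $f=f^*$ satisfies $J(\mu,f^*)\le\cV_\varepsilon+C'\varepsilon$. The constant $C'$ may depend on $T$, $\lambda$, $\Psi$ and $K$, but not on $\varepsilon$ or on the pair.

\item[(4)] Threshold: let $\Psi=0$, and let $\lambda,T>0$ be arbitrary. The cost attains its infimum over regular flows if and only if $\sqrt\lambda\tanh(T/\sqrt\lambda)<T_*$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem-K}
Condition \eqref{Khyp} can be checked from the data. Let $m_0=\rho_0(2\pi\theta_0)^{-D/2}$ and $\sigma=\cosh((T-t)/\sqrt\lambda)/\cosh(T/\sqrt\lambda)$. By \eqref{peak},
\[
e^{-CT\|\Psi\|_{C^k}}\min m_0\le\sigma^Dm^*\le e^{CT\|\Psi\|_{C^k}}\max m_0 .
\]
Thus (3) applies in each of the following situations.
\begin{itemize}
\item[(a)] Cheap control: the data, $\Psi$ and $T$ are arbitrary, $K=\kappa\sigma^{-D}$ for any sufficiently large constant $\kappa$, and $\lambda$ is then taken small.
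\item[(b)] Weak alignment: the data, $T$ and $\lambda<T_*^2$ are arbitrary, $K$ is any constant larger than $2\cosh^D(T/\sqrt\lambda)\max m_0$, and $\Psi$ is then taken small.
\end{itemize}
The pairs constructed in Lemma \ref{lem-rec} below satisfy $\mu<K$. Hence (3) also holds for the unsaturated Fokker--Planck operator under the state constraint $\mu\le K$.
\end{remark}

\subsection{Proof of the theorem for the hydrodynamic problem}

We work in the rescaled variables. The next lemma applies to both kinds of competitors.

\begin{lemma}[Global optimality]\label{lem-key}
Under the assumptions of Lemma \ref{lem-stab},
\begin{equation}\label{key}
\big|\cJ(\mu,g)-\cJ(M,g^*)-[N]\big|\le C\eta([N]+\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
We estimate the terms of \eqref{exp}. The linear term is zero, and $\cQ$ is covered by Lemma \ref{lem-stab}. By \eqref{bounds}, \eqref{p3} and $i\le C\varepsilon\,\mathsf n$,
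\[
a\,|\Sigma|\,|\nabla b+U\otimes\nabla c|+a\,|r|\,|\nabla c|\le C\eta\big(h+\sqrt{Ri}\big)\le C\eta(h+\mathsf n+\varepsilon R).
\]
We have no bound on $q$ itself. Instead we test \eqref{bal} with $\omega c$. Since $h(0)=0$ and $c(T)=0$,
\[
\Big[a\int q\cdot\nabla c\Big]=-\Big[\int\big((D_tc-2pc)h+a\,r\cdot\nabla c+c\,(\Xi-\mathsf n)\big)\Big].
\]
By \eqref{bounds}, $|c|+|D_tc|\le C\eta$. In view of \eqref{Xi}, the second line of \eqref{exp} is therefore at most $C\eta([H]+[X]+[\int\mathsf n]+\varepsilon)$ in absolute value. Now apply Lemma \ref{lem-stab}.
\end{proof}

For an entropy solution we have $\varepsilon=0$ and $\Lambda=2$. After decreasing $\eta_0$, Lemmas \ref{lem-key} and \ref{lem-stab} give
\[
\cJ(\mu,g)-\cJ(M,g^*)\ge\tfrac12[N]\ge C^{-1}[H].
\]
So the flow of Lemma \ref{lem-opt} is a minimizer. Any minimizer has $H=N=0$, that is, $\mu=M$ and $g=g^*$ almost everywhere. This proves (1).

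The first quantity in (2) equals $\omega\av{(|v|^2+|g^*-pv|^2)M}/R$. By \eqref{bounds} it is at most $Ce^{-(2-C\gamma)t}$ in rescaled time. Similarly, $|\partial_tR|=a|\dv(RU)|\le Ce^{-(1-C\gamma)t}$. Choosing $\gamma$ small in terms of $2-\alpha$ proves (2).

\subsection{Proof of the theorem for the kinetic problem}

Lemma \ref{lem-key} provides the lower bound for $\cV_\varepsilon$. For the upper bound we truncate a Hilbert expansion (compare \cite{Caf}) and let the control absorb the remainder.

\begin{lemma}\label{lem-rec}
Let $(M,f^*)$ be any regular flow with $2M\le K$. For small $\varepsilon$ there is an admissible pair with $\mu<K$ and $J(\mu,f)\le J(M,f^*)+C'\varepsilon$.
\end{lemma}

\begin{proof}
We use the original variables, in which \eqref{Meq} holds with $a=1$ and $w=A[M]+f^*$. The Hermite polynomials $\cR_l$ satisfy $(\Delta_z-z\cdot\nabla_z)\cR_l=-l\cR_l$ for $l=2,3$. Let $\chi_\varepsilon(z)=\chi(\varepsilon^{1/4}z)$, where $\chi$ is a smooth radial cutoff equal to one on the unit ball. Set
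\[
\widetilde\cR_2=\chi_\varepsilon\cR_2,\qquad
\widetilde\cR_3=\chi_\varepsilon(|z|^2-d_\varepsilon)\,z\cdot\nabla\sqrt\Theta,\qquad
d_\varepsilon=\frac{\av{\chi_\varepsilon|z|^4M}}{\av{\chi_\varepsilon|z|^2M}}=D+2+O(\varepsilon).
\]
Both functions are orthogonal to $\cN$. The differences $\widetilde\cR_l-\cR_l$ and their first two derivatives in $z$ are bounded by $\varepsilon$ times a fixed polynomial in $|z|$, because $1\le\varepsilon|z|^4$ where $\chi_\varepsilon\ne1$. Define
\[
\mu=M\Big(1-\varepsilon\Theta\sum_{l=2,3}\frac{1-e^{-lt/(\varepsilon\Theta)}}{l}\,\widetilde\cR_l\Big).
\]
Then $\mu(0)=M(0)$ and $|\mu/M-1|\le C'\varepsilon^{1/4}$, so $M/2\le\mu<K$ for small $\varepsilon$. Since $\mu$ and $M$ have the same moments against $\cN$, we have $A[\mu]=A[M]$ and
\[
\dv_vj=\Theta^{-1}M(\Delta_z-z\cdot\nabla_z)(\mu/M).
\]
Define the residual $\mathfrak r$ by
\[
\partial_t\mu+v\cdot\nabla_x\mu+\dv_v(w\mu)-\varepsilon^{-1}\dv_vj=M\mathfrak r .
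\]
Its terms of order one are $\cR_l-e^{-lt/(\varepsilon\Theta)}\cR_l-(1-e^{-lt/(\varepsilon\Theta)})\cR_l=0$. Derivatives falling on $\Theta$ in the exponentials are harmless, since $ye^{-y}$ is bounded for $y\ge0$. Hence $|\mathfrak r|$ is bounded by $\varepsilon$ times a fixed polynomial in $|z|$. The continuity equation gives $\av{M\mathfrak r}=0$.

By the Gaussian Poincar\'e inequality, the equation $\dv_v(M\nabla_v\psi)=-M\mathfrak r$ has a solution with $\av{|\nabla_v\psi|^2M}\le\Theta\av{\mathfrak r^2M}\le C'\varepsilon^2$. With
\[
f=f^*+(M/\mu)\nabla_v\psi,
\]
the pair $(\mu,f)$ solves \eqref{kin} exactly. It satisfies \eqref{entK} with equality, since $\log(\mu/K)$ and its first derivatives grow polynomially in $v$. Finally, $|v-\bar v|^2+\lambda|f^*|^2\in\cN$, so $J(\mu,f^*)=J(M,f^*)$. The correction of the control changes the cost by $O(\varepsilon)$.
\end{proof}

Condition \eqref{Khyp} becomes \eqref{Kscaled} after rescaling. Choose $\eta_1$ so that Lemma \ref{lem-stab} applies and $C\eta_1\le1/2$ in \eqref{key}. For every admissible pair, \eqref{reduced} and \eqref{key} give
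\[
\tfrac12\sqrt\lambda\,[N]-\varepsilon\le J(\mu,f)-\cV_H\le\tfrac32\sqrt\lambda\,[N]+\varepsilon,
\]
where $\varepsilon$ is the original Knudsen number. The left inequality and Lemma \ref{lem-rec} prove $|\cV_\varepsilon-\cV_H|\le C'\varepsilon$. The right inequality proves the statement about $f=f^*$.

They also give $[N]\le C'\Delta$, which is the estimate for $f-f^*$. Lemma \ref{lem-stab} yields $[X]\le C'\Delta$, and Gronwall's inequality in \eqref{gron} yields $H(t)\le C'\Delta$ for almost every $t$. By \eqref{p2}, this proves the estimate for $\mu-M^*$, and (3) follows.

\subsection{Proof of the threshold}

Let $\Psi=0$. In the rescaled variables $\cJ=[\aav{|g|^2\mu}]\ge0$. A regular flow with $g=0$ is the free Euler flow, in the frame moving with $\bar v$, evaluated at time $\int_0^ta$. It exists on the whole interval exactly when $\int_0^Ta<T_*$, which is the condition in (4). In that case it is a minimizer.

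Conversely, let $(M,g^*)$ minimize among regular flows, and let $\phi$ be its adjoint state. Take $y=\hat b+\hat cv$ with smooth coefficients. For small $|s|$, the control $g^*+sy$ generates a regular flow $(\rho,u,\theta)$ within $O(s)$ of $(R,U,\Theta)$ in $C^1$. For its Maxwellian,
\[
\Sigma=\rho\big((u-U)\otimes(u-U)\big)^\circ,\qquad q=\tfrac12\rho(u-U)\big((D+2)(\theta-\Theta)+|u-U|^2\big),
\]
and both are $O(s^2)$. By Lemma \ref{lem-exp}, minimality forces $[\aav{y\cdot(g^*+\nabla_v\phi)M}]=0$ for all such $y$. Hence $g^*=-\nabla_v\phi$, and \eqref{adj} becomes
\[
\partial_t\phi-2p\phi+a\mathbf P(v\cdot\nabla_x\phi)+\tfrac12g^*\cdot\nabla_v\phi=0,\qquad\phi(T)=0 .
\]
This is a homogeneous linear symmetrizable system. Thus $\phi=0$ and $g^*=0$, so the condition in (4) holds. Theorem \ref{main} is proved. \qed

\begin{remark}\label{rem-coll}
Without collisions, the kinetic and hydrodynamic values can differ. Take $\bar v=0$, $\rho_0$ constant, $\theta_0=1$, $u_0=(\sin x_2,0,\dots,0)$ and $\Psi=s(1+\cos(x_2-y_2))$. Let $s\downarrow0$ with $\lambda$ and $T$ fixed. The data are a steady free Euler flow, and the rescaled optimal flow converges to it because $g^*=O(s)$.

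The collisionless solution with $g=0$ converges instead to free transport. This keeps the density constant and conserves the total energy, but multiplies the momentum by $\exp(-\frac12(\int_0^ta)^2)$. Since
\[
\cD=2\int(\Psi*\rho)\av{|v|^2\mu}-2\int\rho u\cdot\Psi*(\rho u),
\]
the collisionless solution has the larger $\cD$ at first order in $s$. By \eqref{reduced}, the value of \eqref{intro-mf} is strictly smaller than $\cV_H$ for small $s>0$.
\end{remark}

\section{Conclusion}\label{S5}

On the torus, for smooth positive data, $\sqrt\lambda$ below the free Euler lifespan and $\sqrt\lambda\,\Psi$ small, the Euler control problem of \cite{HZ} has a unique solution for every horizon, and its turnpike property needs no existence hypothesis. Under \eqref{Khyp} and the corresponding smallness condition, it is also the limit of the kinetic problems \eqref{kin}. The optimal kinetic control is then asymptotically the affine feedback \eqref{ident} built from $F_1^*$ and $F_2^*$.

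Several questions remain. We do not know whether the saturation can be removed without imposing a state constraint. For a constant level $K$, our smallness condition in the kinetic limit depends on the horizon through $\Lambda$. We also do not treat $D=1$, large $\sqrt\lambda\,\Psi$, or the optimal flows beyond the threshold when $\Psi\ne0$.

\appendix
\section{Solution of the optimality system}\label{App}

\begin{proof}[Proof of Lemma \ref{lem-opt}]
If $\eta=0$, take $g^*=0$ and $\phi=0$. Assume $\eta>0$. Let $\gamma_0=\gamma/C_D$, with $C_D$ large depending only on $D$. For a small $\zeta\ge\eta$, let $\mathcal U$ be the bounded open set of all $(b,c)\in C([0,T];H^k)$ such that, for every $t$,
\[
\|c\|_{k-1}<\zeta,\qquad\|b\|_{k-1}<\zeta e^{\gamma_0t},\qquad\|(b,c)\|_k<\zeta e^{\gamma t}.
\]
For $(b,c)\in\overline{\mathcal U}$, let $(\tilde b,\tilde c)$ be its Fourier truncation to frequencies at most $L$, and put $y=\tilde b+\tilde cv$. We use the control $-\nu y$, where $\nu\in[0,1]$. The constants $C$ below do not depend on $T,\ell,\eta,\zeta,L,\nu$.

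\medskip
\emph{Step 1: the state.} Let $A_0=\Psi*(RU)$ and $A_1=\Psi*R$. Since the mass is one, $\|A_0\|_{C^k}\le C\eta\|U\|_\infty$ and $\|A_1\|_{C^k}\le C\eta$. The state equations are
\begin{equation}\label{state}
\begin{aligned}
D_t\log R+a\dv U&=0,\\
D_tU+a\Theta\nabla(\log R+\log\Theta)&=A_0-\nu\tilde b-(A_1+\nu\tilde c)U,\\
D_t\log\Theta+\tfrac2Da\dv U&=-2(A_1+\nu\tilde c).
\end{aligned}
\end{equation}
They are symmetrized by $\operatorname{diag}(\Theta,\mathrm{Id},D\Theta/2)$. We claim that for small $\zeta$ the solution exists on $[0,T]$ and
\begin{equation}\label{fw}
\|\log R\|_\infty\le C,\quad\|U\|_\infty\le Ce^{\gamma_0t},\quad\|\log\Theta\|_\infty\le C+\gamma_0t,\quad\|W\|_k\le Ce^{2\gamma t}.
\end{equation}

With zero right-hand sides, the solution is the free Euler flow at time $\int_0^ta\le\tau$. Let $C_0-1$ bound its $H^k$ norm. For any fixed $t_0$, stability gives $\|W\|_k\le C_0$ on $[0,\min(t_0,T)]$, provided $\zeta$ is small depending on $t_0$. We also require $\zeta e^{\gamma t_0}\le1$.

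For $s=t-t_0\ge0$, assume as a bootstrap hypothesis that $\|W\|_k\le C_1e^{2\gamma s}$ and $\|\log\Theta\|_\infty\le C_1+\gamma s$. By the Moser inequalities, each coefficient or commutator below that carries the factor $a$ is bounded by $C(C_1)e^{-t_0}e^{-s/2}$. We choose $t_0$, depending on $C_1$, so that this is at most $e^{-s/2}$. Then
\[
|D_t\log R|\le e^{-s/2},\qquad|D_t\log\Theta|\le C\zeta+e^{-s/2},\qquad|D_tU|\le C\zeta\|U\|_\infty+Ce^{\gamma_0s}.
\]
For $C\zeta\le\gamma_0/2$, this gives the first three bounds of \eqref{fw}, with $s$ in place of $t$ and with constants independent of $C_1$.

Let $\mathcal E$ be the $H^k$ norm of $W$ weighted by the symmetrizer. The weight of $U$ is one, and
\[
\|(A_1+\nu\tilde c)U\|_k\le C\zeta\|U\|_k+C\zeta e^{\gamma t}\|U\|_\infty .
\]
The energy estimate therefore reads
\[
\dot{\mathcal E}\le C(\zeta+e^{-s/2})\mathcal E+Ce^{(\gamma+\gamma_0)s}.
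\]
It follows that $\|W\|_k\le C_2e^{(\gamma+2\gamma_0)s}$, with $C_2$ independent of $C_1$. We choose $C_1$ large, then $t_0$, and then $\zeta$. This closes the bootstrap and proves \eqref{fw}.

\medskip
\emph{Step 2: the fixed point map.} Let $\phi$ solve \eqref{adj} with $w=A[M]-\nu y$ and with $\frac12|g^*|^2$ replaced by $\frac\nu2|y|^2$. Let $\Phi_\nu(b,c)$ be the pair of coefficients of $\nabla_v\phi$. For fixed $L$ and $T$, the state and $\phi$ are bounded in $C([0,T];H^{k+1})\cap C^1([0,T];H^k)$, because $y$ and the initial data are smooth in $x$. By the $L^2$ estimate for differences and interpolation, $\Phi$ is continuous and compact on $[0,1]\times\overline{\mathcal U}$. The map $\Phi_0$ is constant.

By the homotopy invariance of the Leray--Schauder degree \cite[\S8]{Dei}, $\Phi_1$ has a fixed point if the value of $\Phi_0$ lies in $\mathcal U$ and no $\Phi_\nu$ has a fixed point on $\partial\mathcal U$. We check both conditions together. Suppose that $\nu=0$ or that we are at a fixed point, and let $(b_0,b,c)$ denote the coefficients of $\phi$.

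\medskip
\emph{Step 3: estimates in $H^{k-1}$.} The coefficients solve
\begin{align*}
\partial_tc-2pc&=2(A_1+\nu\tilde c)c-\nu\tilde c^2+2pA_1+\mathcal S_2,\\
\partial_tb-2pb&=(A_1+\nu\tilde c)b-c(A_0-\nu\tilde b)-\nu\tilde c\tilde b-\Psi*(R(b+cU))-2pA_0+\mathcal S_1,\\
\partial_tb_0-2pb_0&=-(A_0-\nu\tilde b)\cdot b-\tfrac\nu2|\tilde b|^2+\Psi*\big(RU\cdot b+(c+p)R(|U|^2+D\Theta)\big)+\mathcal S_0 .
\end{align*}
Here the $\mathcal S_l$ are the coefficients of $-a\mathbf P(v\cdot\nabla_x\phi)$. By \eqref{proj} they are linear in $a\nabla_x\phi$ and polynomial in $U,\Theta$, so $\|\mathcal S_l\|_{k-1}\le Ce^{-t/2}\|\phi\|_k$. Introduce the nonincreasing function
\[
\Gamma(t)=\eta+\int_t^Te^{-s/2}\|\phi(s)\|_k\,ds .
\]
Note that $\exp(-\int_t^s2p)=\omega(s)/\omega(t)\le4e^{-2(s-t)}$. Hence, for small $\zeta$, the conditions $F(T)=0$ and $\|\partial_tF-2pF\|\le C\zeta\|F\|+B(t)$ imply
\[
\|F(t)\|\le4\int_t^Te^{-(s-t)}B(s)\,ds .
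\]
We apply this to $c$, $b$ and $b_0$ in turn, in the algebra $H^{k-1}$. For $\nu>0$ we use that $\tilde b,\tilde c$ are truncations of $b,c$. The result is
\begin{equation}\label{low}
\|c\|_{k-1}\le C\Gamma,\qquad\|b\|_{k-1}\le C\Gamma e^{\gamma_0t},\qquad\|b_0\|_{k-1}\le C\Gamma e^{2\gamma_0t}.
\end{equation}

\medskip
\emph{Step 4: the top order.} Let $\partial$ be a spatial derivative of order $k$. Then
\[
\partial_t\partial\phi-2p\,\partial\phi+a\mathbf P(v\cdot\nabla_x\partial\phi)+w\cdot\nabla_v\partial\phi=\nu\,\partial y\cdot(\nabla_v\phi-y)+F .
\]
The remainder $F\in\cN$ consists of four kinds of terms:
\begin{itemize}
\item the commutator of $\partial$ with $a\mathbf Pv\cdot\nabla_x$;
\item the commutator of $\partial$ with $A[M]\cdot\nabla_v$;
\item the term $\partial\mathcal B$, in which all derivatives fall on $\Psi$;
\item products of a derivative of $\nu y$ with a derivative of $y$ or $\nabla_v\phi$, of positive orders adding up to $k$.
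\end{itemize}
By \eqref{fw}, \eqref{low} and the Moser inequalities, the coefficients of $F$ are bounded in $L^2$ by $C(\Gamma e^{2\gamma_0t}+e^{-3t/4}\|\phi\|_k)$. At a fixed point, the coefficients of $\nabla_v\phi-y$ are bounded by $Ce^{\gamma T}/L$ in $H^{k-1}$. For $L$ large, depending on $T$ and $\eta$, the first term on the right is therefore at most $\eta$ in $L^2$.

By \eqref{fw}, the norm of $L^2(M\,dv)$ on $\cN$ and the Euclidean norm of the coefficients are equivalent up to factors $Ce^{C\gamma_0t}$. Multiply the equation by $M\partial\phi$ and integrate. The projection drops out because $\partial\phi\in\cN$. By \eqref{Meq}, the terms with $\cT M$ and $\dv_v(wM)$ combine into
\[
\tfrac a2\aav{(\cR_2+\cR_3)|\partial\phi|^2M},
\]
which is at most $Ce^{-t/2}\aav{|\partial\phi|^2M}$ in absolute value. Thus $\mathcal F=\aav{|\partial\phi|^2M}^{1/2}$ satisfies
\[
-\dot{\mathcal F}\le(-2p+Ce^{-t/2})\mathcal F+C\Gamma e^{C\gamma_0t}+Ce^{-t/2}\|\phi\|_k,\qquad\mathcal F(T)=0 .
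\]
So $\mathcal F\le C\Gamma e^{C\gamma_0t}$. With \eqref{low} and the choice of $\gamma_0$, this gives $\|\phi\|_k\le C\Gamma e^{\gamma t}$. Consequently $-\dot\Gamma\le Ce^{-t/4}\Gamma$. Since $\Gamma(T)=\eta$, we conclude that $\Gamma\le C\eta$.

\medskip
\emph{Step 5: conclusion.} Choose $\eta_0$ so that $C\eta_0<\zeta$. Steps 3 and 4 then place $(b,c)$ in the open set $\mathcal U$, which verifies both conditions of Step 2. So $\Phi_1$ has a fixed point for all large $L$. These fixed points satisfy \eqref{bounds}, where the bound for $\partial_tc$ is read off from its equation.

For fixed $T$, the functions $W$ and $\phi$ are bounded in $H^k$ and Lipschitz in time with values in $H^{k-1}$, uniformly in $L$. A subsequence converges in $C([0,T];H^{k-1})$ as $L\to\infty$. The limit is a regular flow which satisfies \eqref{adj}, $g^*=-\nabla_v\phi$ and \eqref{bounds}.
\end{proof}

\end{document}
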